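# The Price of Anisotropy for Multi-task Learning with Task-Symmetric Convex Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $T$ linear regression tasks in dimension $d$, each with $m$ Gaussian observations, whose parameters have norm at most one and form a matrix of rank $r$. Liu (2023) asks whether the guarantees for trace norm regularization survive without isotropic features, and whether other regularizers can improve them. We prove a lower bound for every convex regularizer that is fixed before the feature covariance is chosen and is invariant under permutations and sign changes of the tasks. If the covariance has eigenvalues in $[1,\kappa]$, each such regularizer behaves, in the worst case, as though the rank were $\kappa r$.

More precisely, let $r\lesssim\min\{d,T\}$ and $\ln T\lesssim m\lesssim d\min\{1,\kappa/\ln T\}$, and let the noise level be at most $\sigma\le1$. For $m\lesssim\kappa r(1+d/T)$, the worst-case relative error is bounded below by a constant, even with oracle tuning and no noise. For $m\gtrsim\kappa r(1+d/T)$, the best worst-case sum of squared estimation and in-sample prediction errors has order $\kappa r(\sigma^2T+d)/m$. The trace norm with a column constraint attains this order, whereas rank-constrained least squares has no factor $\kappa$. We also construct a convex regularizer showing that the symmetry assumption cannot be dropped.

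**Keywords:** Multi-task learning; Convex regularization; Lower bounds; Anisotropic features

## 1. Introduction

Multi-task learning (MTL) uses structure shared by several tasks to compensate for scarce data. In the linear model, the task parameters are the columns of a rank-$r$ matrix $M^*\in\mathbb R^{d\times T}$, and the usual convex estimator penalizes the trace norm (Argyriou et al., 2008). Boursier et al. (2022) bound its error when the number $m$ of observations per task is smaller than $d$. They assume that:

1. The feature covariance is the identity.
2. The columns of $M^*$ have bounded norm, which is their task diversity condition.
3. $T\gtrsim d$.

Liu (2023) sets out to remove all three assumptions, states the informal bound $\|\hat M-M^*\|_F^2\lesssim\sigma^2r(T+d)/(mT)$, and raises the possibility of further gains from other regularizers. The formal version, Theorem 3 of that paper, requires $\sqrt{1/T}-\sqrt{1/m}\ge3/(4\sqrt2)$, which forces $T\le3$. This leaves the following question.

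> *With many tasks and few observations for each, how much is lost when the features are not isotropic, and can another convex regularizer avoid the loss?*

**Contributions.** We answer this question for *task-symmetric* convex regularizers, meaning those unchanged by permuting or negating columns. This class contains the Schatten norms, the max norm, the group Lasso and bounds on the column norms. It is closed under sums and fixed linear changes of the features. No symmetry among features is required.

We allow any covariance with eigenvalues in $[1,\kappa]$ and do not require $T\gtrsim d$. We keep the column bound, normalized to one. Some such bound is necessary when $m<d$, since a single nonzero column is not determined by the data. The noise level satisfies $\sigma\le1$.

**Theorem 1 (Informal upper bounds)** *Let $\ln T\lesssim m\le d$. If $m\gtrsim\kappa r$, the column-constrained trace norm estimator satisfies, with high probability,*
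$$\|\hat M-M^*\|_F^2\lesssim\frac{\kappa r(\sigma^2T+d)}m .$$
*If $m\gtrsim r$, least squares under the rank and column constraints satisfies this bound without the factor $\kappa$. Both bounds also hold for the in-sample prediction error.*

Our main result is that no task-symmetric convex regularizer removes $\kappa$ from the sample size requirement or from either term of this guarantee.

**Theorem 2 (Informal lower bounds)** *Let $r\lesssim\min\{d,T\}$ and $\ln T\lesssim m\lesssim d\min\{1,\kappa/\ln T\}$. Fix a task-symmetric convex regularizer. Each statement below holds on some instance, with high probability, for all tuning parameters at once, with ties between solutions broken unfavorably.*

- *If $m\lesssim\kappa r(1+d/T)$, then $\|\hat M-M^*\|_F^2\gtrsim T=\|M^*\|_F^2$.*
- *Without noise, $\|\hat M-M^*\|_F^2\gtrsim\min\{T,\kappa rd/m\}$.*
- *With noise, the sum of the squared estimation and in-sample prediction errors is $\gtrsim\sigma^2\min\{T,\kappa r(T+d)/m\}$.*

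The first statement holds for arbitrarily small $\sigma$. The informal bound of Liu (2023) therefore fails in this regime, both for the trace norm and for every replacement in the class.

Earlier lower bounds for convex regularization concern other settings. Zhang et al. (2017) show that conditioning affects all coordinate-separable penalties in sparse regression. Bellec (2018) gives design-dependent bounds for the Lasso and other convex estimators. Kelner et al. (2021) rule out exact sparse recovery by preconditioned Lasso programs, even when the covariance is known. Celentano and Montanari (2022) and Tan et al. (2026) obtain asymptotic single-task barriers under isotropic and rotationally invariant designs, respectively. In MTL, Cai et al. (2026) show that anisotropy biases a particular spectral estimator, and correct it by whitening when $m\gtrsim d$. We know of no earlier bound that determines the cost of anisotropy in MTL over a general class of regularizers.

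Our starting point comes from atomic norms: a convex sublevel set containing a model also contains its convex hull (Chandrasekaran et al., 2012; Traonmilin et al., 2021). This observation suits exact recovery. To rule out small constant relative error, we must handle sublevel sets that approximate the model only on average over tasks. The main technical step shows that such a set, if task-symmetric, can still fit arbitrary responses of a prescribed size exactly, on all tasks at once.

## 2. Main Results

Write $[n]=\{1,\dots,n\}$. The Euclidean norm is $\|\cdot\|$. For a matrix $M$, let $M_t$ be its $t$-th column and $\lambda_j(M)$ its $j$-th largest singular value. Its spectral, Frobenius and trace norms are $\|M\|_2$, $\|M\|_F$ and $\|M\|_*$. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive universal constants, whose values may change.

We observe
$$y_t=X_tM_t^*+\varepsilon_t,\qquad X_t=Z_t\Sigma^{1/2},\qquad t\in[T].\tag{1}$$
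The $Z_t\in\mathbb R^{m\times d}$ are standard Gaussian matrices, $\varepsilon_t\sim\mathcal N(0,\sigma^2I_m)$ with $0\le\sigma\le1$, and all of these are independent. An *instance* is a pair $(\Sigma,M^*)$ with
$$I\preceq\Sigma\preceq\kappa I,\qquad M^*\in\Theta:=\{M:\operatorname{rank}M\le r,\ \max_t\|M_t\|\le1\}.$$

Let $y$, $\varepsilon$ and $L(M)$ be the $m\times T$ matrices with columns $y_t$, $\varepsilon_t$ and $X_tM_t$. A *convex regularizer* is a proper, lower semicontinuous convex function $R:\mathbb R^{d\times T}\to\mathbb R\cup\{+\infty\}$. For $\lambda>0$ it defines the estimator
$$\hat M\in\arg\min_M\ \frac1{mT}\|y-L(M)\|_F^2+\lambda R(M).\tag{2}$$
We call $R$ *task-symmetric* if $R(M\Pi)=R(M)$ for all signed permutation matrices $\Pi$. Besides the Frobenius error, we consider
$$\mathcal E(\hat M):=\|\hat M-M^*\|_F^2+\frac1m\|L(\hat M-M^*)\|_F^2 .$$
Fix $\delta\in(0,1)$ and set $\ell:=\ln(10T/\delta)$.

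### 2.1. Upper Bounds

**Theorem 3** *Assume $C\ell\le m\le d$. For every instance, each statement below holds with probability at least $1-\delta$.*

*(a) Let $m\ge C\kappa r$. Take $R(M)=\|M\|_*$ when $\max_t\|M_t\|\le1$ and $R(M)=+\infty$ otherwise, and take $\lambda=\frac{24}T\sqrt{\kappa(\sigma^2T+d)/m}$. Every solution of (2) satisfies*
$$\mathcal E(\hat M)\le C\kappa r(\sigma^2T+d)/m.$$

*(b) Let $m\ge Cr$. Every minimizer of $\|y-L(M)\|_F$ over $\Theta$ satisfies*
$$\mathcal E(\hat M)\le Cr(\sigma^2T+d)/m.$$

The estimator in (a) is that of Boursier et al. (2022). Their isotropic bound has additional factors of $d/m$, but it covers sub-Gaussian features and does not need $m\gtrsim\ln T$. Tripuraneni et al. (2021) and Even and Massoulié (2025) give bounds related to (b). We include Theorem 3 to show that the lower bounds are sharp and are not information-theoretic.

### 2.2. Lower Bounds

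We work in the range
$$T\ge4r,\qquad d\ge Cr,\qquad C\ell\le m\le c\,d\min\{1,\kappa/\ell\}.\tag{3}$$

**Theorem 4** *Assume (3), and let $R$ be a task-symmetric convex regularizer. For each statement below there is an instance on which, with probability at least $1-\delta$, the following holds: for every $\lambda>0$ such that (2) has a solution, some solution satisfies the stated inequality.*

*(a) If $m\le c\kappa r(1+d/T)$, then*
$$\|\hat M-M^*\|_F^2\ge cT.$$

*(b) If $\sigma=0$, then*
$$\|\hat M-M^*\|_F^2\ge c\min\{T,\kappa rd/m\}.$$

*(c) If $\sigma>0$, then*
$$\mathcal E(\hat M)\ge c\sigma^2\min\{T,\kappa r(T+d)/m\}.$$

*If $0$ is the only minimizer of $R$, as for a norm, then every solution satisfies these inequalities. In (a) and (c), $M^*$ has unit columns and $\lambda_r(M^*)^2\ge T/(4r)$.*

The last sentence shows that the failures in (a) and (c) occur even when every direction of the shared subspace is well represented.

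Suppose that (3) holds and $m\ge C\kappa r(1+d/T)$. Take the worst case over instances and over noise levels in $[0,\sigma]$. By Theorems 3 and 4, the best guarantee on $\mathcal E$ among task-symmetric convex regularizers has exact order
$$\frac{\kappa r(\sigma^2T+d)}m .$$

**Remark.** The regularizer may depend on $d,T,m,r,\kappa$ and $\sigma$, but not on $\Sigma$ or the sample. Theorem 4 thus does not cover data-dependent whitening, and it is not a computational lower bound. If covariances may vary across tasks, however, knowing their average does not suffice. For even $T\ge8r$ and $\sigma=0$, the inequalities in (a) and (b) also hold with task covariances between $I$ and $\kappa I$ whose average is exactly $\frac{\kappa+1}2I$. We verify this at the end of Section 3.2.

The next example shows that convexity alone does not imply Theorem 4(a).

**Proposition 5** *Assume $\sigma=0$, $T\ge Cd$ and $C(r+\ell)\le m\le d$. There are a convex regularizer and a value of $\lambda$, independent of the instance and the sample, with the following property. For every instance, with probability at least $1-\delta$, all solutions of (2) satisfy $\|\hat M-M^*\|_F^2\le C\kappa md$.*

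For example, take $r=1$, $\kappa=d$, $m\asymp\sqrt d$ and $T=d^3$. This regularizer has vanishing error per task, while every task-symmetric one has constant error per task. It gives up $O(d)$ designated tasks in order to learn $\Sigma$ within the convex program. Appendix A contains the construction.

## 3. Proofs

We use the following standard fact (Wainwright, 2019, Theorem 6.1). For an $a\times b$ standard Gaussian matrix $Z$ with $a\ge b$, each of the bounds
$$\lambda_1(Z)\le\sqrt a+\sqrt b+u,\qquad\lambda_b(Z)\ge\sqrt a-\sqrt b-u\tag{4}$$
fails with probability at most $e^{-u^2/2}$.

### 3.1. Proof of Theorem 3

We need a restricted strong convexity (RSC) inequality and a bound on the noise.

**Lemma 6 (RSC condition)** *Assume $C\ell\le m\le d$, and let $q\le m/16$ be a positive integer. With probability at least $1-e^{-d}$, both statements below hold.*

*(i) For every $D$ of rank at most $q$, all but $Cqd/m$ tasks satisfy $\|X_tD_t\|\ge\frac{\sqrt m}8\|\Sigma^{1/2}D_t\|$.*

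*(ii) For every $\Delta\in\mathbb R^{d\times T}$,*
$$\|\Delta\|_F\le C\Big(\frac{\|L(\Delta)\|_F}{\sqrt m}+\sqrt{\frac\kappa q}\,\|\Delta\|_*+\sqrt{\frac{qd}m}\max_t\|\Delta_t\|\Big).$$

**Proof** For $A\in\mathbb R^{d\times q}$ with $\|A\|_2\le1$, set $\xi_t(A)=(\|Z_tA\|_2-2\sqrt m)_+$. If $A$ has orthonormal columns, also set $\zeta_t(A)=(\sqrt m/2-\lambda_q(Z_tA))_+$.

By (4), either variable exceeds $u>0$ with probability at most $e^{-m/32}e^{-u^2/2}\le e^{-u^2/2}/T$. Integration gives $Ee^{\xi_t^2/4}\le1+1/T$. Independence and Markov's inequality then give
$$\mathbb P\Big(\sum_t\xi_t(A)^2>40qd\Big)\le e^{1-10qd},$$
and the same holds for $\zeta_t$.

In spectral norm, take a $1/2$-net of the unit ball and a $1/32$-net of the matrices with orthonormal columns. Their sizes can be taken to be at most $5^{qd}$ and $65^{qd}$. With probability at least $1-e^{-d}$, we have $\sum_t\xi_t^2\le40qd$ on the first net and $\sum_t\zeta_t^2\le40qd$ on the second.

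The unit ball lies in twice the convex hull of the first net, and $\sum_t\xi_t^2$ is convex in $A$. Hence
$$\sum_t(\|Z_tA\|_2-4\sqrt m)_+^2\le160qd\qquad\text{whenever }\|A\|_2\le1.\tag{5}$$

Write a matrix with orthonormal columns as $A=A_0+A_1/32$, where $A_0$ is in the second net and $\|A_1\|_2\le1$. If $\lambda_q(Z_tA)<\sqrt m/8$, then $\zeta_t(A_0)\ge\sqrt m/8$ or $\|Z_tA_1\|_2\ge8\sqrt m$. This occurs for at most $Cqd/m$ tasks. Choosing $A$ whose range contains that of $\Sigma^{1/2}D$ proves (i). For the same $A$, (5) gives a nonnegative vector $w$ with $\|w\|\le13\sqrt{qd}$ such that
$$\|X_tD_t\|\le\sqrt\kappa\,(4\sqrt m+w_t)\|D_t\|\qquad\text{for all }t.\tag{6}$$

For (ii), follow Recht et al. (2010) and split the singular value decomposition of $\Delta$ into consecutive blocks $D^0,D^1,\dots$ of $q$ singular values. Then $\sum_{j\ge1}\|D^j\|_F\le\|\Delta\|_*/\sqrt q$. Outside the exceptional set of $D^0$, part (i) and (6) give
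$$\|X_t\Delta_t\|\ge\frac{\sqrt m}8\|\Delta_t\|-\sqrt\kappa\sum_{j\ge1}(5\sqrt m+w_t^j)\|D_t^j\|.$$
Let $x=\|\Delta\|_F$, and let $p,v,b$ be the three terms in parentheses in (ii). Multiply the last inequality by $\|\Delta_t\|/\sqrt m$, sum over the nonexceptional tasks, and apply Cauchy–Schwarz. This gives
$$xp\ge(x^2-Cb^2)/8-(5x+13b)v,$$
so $x\le C(p+v+b)$. ■

**Lemma 7 (Dual norm bound)** *Assume $C\ell\le m\le d$, and let $\Xi$ have columns $Z_t^\top\varepsilon_t$. With probability at least $1-(T+1)e^{-\ell}$,*
$$\max_t\|\varepsilon_t\|\le2\sigma\sqrt m,\qquad\|\Xi\|_2\le6\sigma\sqrt{m(T+d)}.$$

**Proof** Given $\varepsilon$, the matrix $\Xi$ has the law of a $d\times T$ standard Gaussian matrix times $\operatorname{diag}(\|\varepsilon_t\|)$. Apply (4) to this Gaussian matrix and to each noise vector. ■

We now work on the events of both lemmas. Set $\Delta=\hat M-M^*$, $x=\|\Delta\|_F$ and $p=\|L(\Delta)\|_F/\sqrt m$.

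*Part (a).* Decomposability of the trace norm (Negahban and Wainwright, 2011) gives, for any $M$ of rank at most $r$ and any $D$,
$$\|M\|_*-\|M+D\|_*\le2\sqrt{2r}\,\|D\|_F-\|D\|_*.\tag{7}$$
Let $\psi=\kappa r(\sigma^2T+d)/m$ and $\nu=6\sqrt{\kappa m(\sigma^2T+d)}$. Then $\|\Sigma^{1/2}\Xi\|_2\le\nu$ and $mT\lambda=4\nu$. Comparing the objective at $\hat M$ and $M^*$ and using (7), we obtain
$$mp^2+2\nu\|\Delta\|_*\le12\sqrt r\,\nu x.$$
Thus $\|\Delta\|_*\le6\sqrt r\,x$ and $p^2\le72\sqrt\psi\,x$.

Apply Lemma 6(ii) with $q$ a sufficiently large multiple of $\kappa r$, rounded up, so that the trace norm term contributes at most $x/2$. Since $\max_t\|\Delta_t\|\le2$, we get $x\le C(p+\sqrt\psi)$. Together these bounds give $x^2+p^2\le C\psi$.

*Part (b).* Apply Lemma 6(i) to $\Delta$ with $q=2r$, and let $\mathcal B$ be the exceptional set. Let $\Delta'$ be $\Delta$ with the columns in $\mathcal B$ set to zero. Then $\operatorname{rank}\Delta'\le2r$ and $\|\Sigma^{1/2}\Delta'\|_F\le8p$. Optimality gives
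$$mp^2\le2\langle\varepsilon,L(\Delta)\rangle\le16\sqrt{2r}\,\|\Xi\|_2\,p+4\sigma m\sqrt{|\mathcal B|}\,p\le C\sigma\sqrt{mr(T+d)}\,p.$$
Hence $p^2\le C\sigma^2r(T+d)/m$. Finally, $x^2\le64p^2+4|\mathcal B|$ and $|\mathcal B|\le Crd/m$. ■

### 3.2. Proof of Theorem 4

We choose a matrix $M^*$ whose neighborhood is expensive for $R$. We then show that matrices which are no more expensive, and are far from $M^*$, fit all sufficiently small responses.

Fix an integer $s$ with $4r\le s\le T$, and set $\eta=1/1280$ and $\tau=\eta\sqrt s/4$. Let $\mathcal U$ be the set of matrices of rank at most $r$ whose first $s$ columns are unit vectors and whose other columns vanish. Let
$$\mathcal C=\{M\in\mathcal U:\lambda_r(M)^2\ge s/(4r)\}.$$

**Lemma 8 (Choice of the instance)** *There are $M^*\in\mathcal C$ and a closed convex set $K$, invariant under signed column permutations, such that:*

*(i) $R(W)\le R(M)$ whenever $W\in K$ and $\|M-M^*\|_F\le\tau$;*

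*(ii) every element of $\mathcal C$ is within Frobenius distance $2\tau$ of $K$.*

**Proof** Define $\rho(M)=\min\{R(N):\|N-M\|_F\le\tau\}$, possibly infinite. Let $M^*$ maximize $\rho$ over a finite $\tau$-net contained in $\mathcal C$, and take $K=\{W:R(W)\le\rho(M^*)\}$. Part (i) holds by definition. Each net point is within $\tau$ of $K$, which gives (ii). ■

By convexity and sign invariance, setting any columns of an element of $K$ to zero gives another element of $K$. In particular, $0\in K$. The next lemma turns the average approximation in Lemma 8 into an approximation of every column.

**Lemma 9 (Approximation of all tasks)** *For each $M\in\mathcal U$ there is $N\in8K$, supported on the columns $[s]$, with $\max_t\|N_t-M_t\|\le\eta$.*

**Proof** Let $J\subseteq[s]$ be nonempty with $|J|\le s/4$, and let $p$ be a probability vector on $J$. Form a matrix $\tilde M$ containing $n_t=\lfloor p_ts/4\rfloor+1$ copies of $M_t$ for each $t\in J$. These copies occupy at most $s/2$ of the first $s$ columns.

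Fill the rest of the first $s$ columns by cycling through an orthonormal basis of an $r$-dimensional space containing the range of $M$. Set all other columns to zero. Each basis vector appears at least $\lfloor s/(2r)\rfloor\ge s/(4r)$ times, so $\tilde M\in\mathcal C$.

By Lemma 8, some $\tilde N\in K$ has $\|\tilde N-\tilde M\|_F^2\le\eta^2s/4$. For each $t\in J$, select the most accurate of the $n_t$ corresponding columns of $\tilde N$. Permute these columns to their positions $t$ and set all others to zero. The result $N\in K$ satisfies
$$\sum_{t\in J}p_t\|N_t-M_t\|^2\le\frac4s\sum_{t\in J}n_t\|N_t-M_t\|^2\le\eta^2.$$

This $N$ belongs to the compact convex set of elements of $K$ supported on $J$ with Frobenius norm at most $2\sqrt s$. The left side is convex in $N$ and linear in $p$. By the minimax theorem, one $N$ in this set works for all $p$, so $\max_{t\in J}\|N_t-M_t\|\le\eta$.

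Finally, partition $[s]$ into at most eight such sets $J$ and add the resulting matrices. ■

We next average many such approximations. The aim is to make the columns short while keeping them correlated with given Gaussian vectors.

**Lemma 10 (Correlation with a Gaussian matrix)** *Assume (3), and let $c_0=1/5120$. There is an integer $k$ with*
$$128\ell\le k\le4000\max\{\min\{d,s\}/r,\ \ell\}$$
*such that the following holds. For independent $g_1,\dots,g_s\sim\mathcal N(0,I_d)$, with probability at least $1-3se^{-\ell}$, some $W\in K$ supported on $[s]$ satisfies*
$$\|W_t\|\le1/\sqrt k,\qquad\langle g_t,W_t\rangle\ge c_0\sqrt{d/k}\qquad\text{for all }t\in[s].$$

**Proof** We first realize $(g_1,\dots,g_s)$ as a sum $G^1+\dots+G^k$ of independent, symmetrically distributed matrices of rank at most $r$. Put $u_t^j=G_t^j/\|G_t^j\|$. We arrange that, for each $t$, with probability at least $1-2e^{-\ell}$, every $J\subseteq[k]$ with $|J|\ge k/4$ satisfies
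$$\|g_t\|\le2\sqrt d,\qquad\Big\|\sum_{j\in J}u_t^j\Big\|\le2\sqrt k,\qquad\Big\langle g_t,\sum_{j\in J}u_t^j\Big\rangle\ge\frac{\sqrt{kd}}{320}.\tag{8}$$

*Case $s>d/2000$.* Take $k=\lceil\max\{d/r,128\ell\}\rceil$, which is at most $d$ by (3). Partition the rows into $k$ blocks with sizes between $d/(2k)$ and $r$. Let $G^j$ retain only block $j$.

For fixed $t$ the vectors $u_t^j$ are orthonormal, and $\langle g_t,u_t^j\rangle=\|G_t^j\|$. The bound $\mathbb P(\chi_n^2\le\theta n)\le(e\theta)^{n/2}$ with $\theta=1/800$ shows that $\|G_t^j\|\ge\sqrt{d/k}/40$ with probability at least $15/16$. By Hoeffding's inequality, at most $k/8$ blocks violate this, except with probability $e^{-k/128}\le e^{-\ell}$. Together with (4) for $g_t$, this proves (8).

*Case $s\le d/2000$.* Let $k$ be the least power of two that is at least $\max\{s/r,128\ell\}$. By (3), $k\le d/1000$. Take a $k\times k$ Hadamard matrix $H$, an injection $t\mapsto(a(t),b(t))$ from $[s]$ to $[r]\times[k]$, and independent vectors $\omega_{a,j}\sim\mathcal N(0,I_d)$. Define
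$$G_t^j=k^{-1/2}H_{b(t),j}\,\omega_{a(t),j}.$$
Each $G^j$ has rank at most $r$. Since the rows of $H$ are orthogonal, the vectors $g_t=\sum_jG_t^j$ are independent and standard Gaussian.

For fixed $t$, the matrix $\Gamma$ with columns $\sqrt k\,G_t^j$ is a $d\times k$ standard Gaussian matrix. By (4), $\|\Gamma^\top\Gamma/d-I\|_2\le0.1$ with probability at least $1-2e^{-\ell}$. We have $g_t=\Gamma\mathbf 1/\sqrt k$ and $\sum_{j\in J}u_t^j=\Gamma v$, where $v_j=1_{\{j\in J\}}/\|\Gamma_j\|$. On this event,
$$\|v\|\le\sqrt{k/(0.9d)},\qquad\sum_jv_j\ge k/(4\sqrt{1.1d}).$$
The first two bounds in (8) follow. The third follows from
$$\langle g_t,\Gamma v\rangle\ge\frac d{\sqrt k}\Big(\sum_jv_j-0.1\sqrt k\,\|v\|\Big)\ge\frac{\sqrt{kd}}8 .$$

*Cancellation of the approximation errors.* In either case, let $U^j\in\mathcal U$ have columns $u_t^j$, padded with zeros. Among the approximations of $U^j$ allowed by Lemma 9, let $N^j$ be the unique one of least Frobenius norm. This selection is measurable, and it is odd because $K=-K$. For fixed $t$, the errors $e_t^j=N_t^j-u_t^j$ are therefore independent and symmetric, with norm at most $\eta$.

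Build a set $J_t$ by examining $j=1,\dots,k$ in order. Include $j$ if $e_t^j$ has nonpositive inner product with the sum of the errors already included. Each inclusion increases the squared norm of that sum by at most $\eta^2$, so
$$\Big\|\sum_{j\in J_t}e_t^j\Big\|\le\eta\sqrt k.$$
Each index is included with conditional probability at least $1/2$. The Azuma–Hoeffding inequality gives $\mathbb P(|J_t|<k/4)\le e^{-k/8}\le e^{-\ell}$.

Set $W_t=\frac1{8k}\sum_{j\in J_t}N_t^j$ for $t\le s$, and $W_t=0$ otherwise. The matrix $W$ is the average of the matrices $N^j/8$ with some columns set to zero, so $W\in K$. With probability at least $1-3se^{-\ell}$, (8) applies to $J_t$ for every $t$. In that case
$$\|W_t\|\le\frac{(2+\eta)\sqrt k}{8k}\le\frac1{\sqrt k},\qquad\langle g_t,W_t\rangle\ge\frac{(1/320-2\eta)\sqrt{kd}}{8k}=c_0\sqrt{\frac dk}.$$
■

To pass from correlation to interpolation, we use the following form of the comparison theorem of Gordon (1985).

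**Lemma 11 (Gordon's inequality)** *Let $F(\alpha,W)$ and $F'(\alpha,W)$ be continuous centered Gaussian processes on a product of compact sets. Suppose that*
$$E[F(\alpha,W)F(\bar\alpha,\bar W)]\ge E[F'(\alpha,W)F'(\bar\alpha,\bar W)],$$
*with equality whenever $\alpha=\bar\alpha$. Then, for every $u$,*
$$\mathbb P\big(\min_\alpha\max_WF\ge u\big)\ge\mathbb P\big(\min_\alpha\max_WF'\ge u\big).$$

Let $P$ be the orthogonal projection onto the range of $M^*$. We complete the instance by choosing
$$\Sigma=P+\kappa(I-P).$$
Let $K_0$ be the compact convex set of $W\in K$ that are supported on $[s]$ and have $\max_t\|W_t\|\le1/\sqrt k$. Put $\varrho=\frac{c_0}2\sqrt{\kappa d/k}$.

**Lemma 12 (Interpolation)** *Assume (3). With probability at least $1-6se^{-\ell}$, for all $z_1,\dots,z_s\in\mathbb R^m$ of norm at most $\varrho$ there is $W\in K_0$ with $X_tW_t=z_t$ for every $t\in[s]$.*

**Proof** Let $\alpha=(\alpha_t)_{t\le s}$ range over the families in $\mathbb R^m$ with $\sum_t\|\alpha_t\|=1$. For $W\in K_0$ write $v_t=\Sigma^{1/2}W_t$, so that $\|v_t\|\le\sqrt{\kappa/k}$. We use the blockwise comparison processes of Akhtiamov et al. (2024):
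$$F=\sum_{t\le s}\big(\langle\alpha_t,Z_tv_t\rangle+\gamma_t\|\alpha_t\|\|v_t\|\big),\qquad F'=\sum_{t\le s}\big(\|\alpha_t\|\langle g_t,v_t\rangle+\|v_t\|\langle h_t,\alpha_t\rangle\big).$$
Here $\gamma_t\in\mathbb R$, $g_t\in\mathbb R^d$ and $h_t\in\mathbb R^m$ are new independent standard Gaussians. The covariance of $F$ minus that of $F'$ equals
$$\sum_t\big(\|\alpha_t\|\|\bar\alpha_t\|-\langle\alpha_t,\bar\alpha_t\rangle\big)\big(\|v_t\|\|\bar v_t\|-\langle v_t,\bar v_t\rangle\big).$$
This is nonnegative and vanishes when $\alpha=\bar\alpha$, so Lemma 11 applies.

By (3) and (4), each of $\|Pg_t\|$, $\|h_t\|$ and $|\gamma_t|$ exceeds $c_0\sqrt d/6$ with probability at most $e^{-\ell}$. For the matrix $W$ of Lemma 10, the identity $\Sigma^{1/2}=\sqrt\kappa I-(\sqrt\kappa-1)P$ gives
$$\langle g_t,v_t\rangle-\|v_t\|\|h_t\|\ge\sqrt{\kappa/k}\,\big(c_0\sqrt d-\|Pg_t\|-\|h_t\|\big).$$
Therefore $\min_\alpha\max_WF'\ge\frac{2c_0}3\sqrt{\kappa d/k}$ with probability at least $1-5se^{-\ell}$. Lemma 11 gives the same bound for $F$. Removing the terms containing $\gamma_t$, we find that with probability at least $1-6se^{-\ell}$,
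$$\max_{W\in K_0}\sum_{t\le s}\langle\alpha_t,X_tW_t\rangle\ge\varrho\sum_{t\le s}\|\alpha_t\|\qquad\text{for all }\alpha.$$
The left side is the support function of the image of $K_0$. The right side is the support function of a product of balls of radius $\varrho$. Both sets are compact and convex, so the first contains the second. ■

We now prove the three statements. The upper bound on $k$ gives $\varrho^2\ge c_1\min\{\kappa r(1+d/s),\kappa d/\ell\}$, where $c_1$ is a numerical constant that does not depend on the constants in (3). Since $m\le c\kappa d/\ell$,
$$\varrho^2\ge\min\{c_1\kappa r(1+d/s),\ 64m\}.\tag{9}$$

Because $\Sigma^{1/2}M^*=M^*$, the vector $X_tM_t^*$ is standard Gaussian for $t\le s$ and zero otherwise. By (4) and a scalar Gaussian tail bound, with probability at least $1-(3T+1)e^{-\ell}$ we have, for all $t$,
$$\|X_tM_t^*\|\le2\sqrt m,\qquad\tfrac12\sigma\sqrt m\le\|\varepsilon_t\|\le2\sigma\sqrt m,\qquad\langle\varepsilon,L(M^*)\rangle\le2\sigma\sqrt{2\ell mT}.\tag{10}$$
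This event and that of Lemma 12 hold together with probability at least $1-\delta$. Neither depends on $\lambda$.

*Parts (a) and (b).* In (a), take $s=T$. In (b), take $s=\min\{T,\lfloor c_1\kappa rd/(64m)\rfloor\}$, which is at least $4r$ by (3).

In both cases (9) and (10) give $\varrho\ge8\sqrt m\ge2\max_t\|y_t\|$, and $y_t=0$ for $t>s$. Applying Lemma 12 to $z_t=2y_t$ produces $W\in\frac12K_0\subseteq K$ with
$$L(W)=y,\qquad\|W-M^*\|_F\ge\sqrt s/2>\tau.$$

Suppose a solution $\hat M$ lies within $\tau$ of $M^*$. Lemma 8(i) gives $R(W)\le R(\hat M)$, and $W$ has zero training error, so $W$ is also a solution. Thus some solution always has squared error greater than $\tau^2=\eta^2s/16$. This proves both inequalities.

If $0$ is the only minimizer of $R$, no solution lies within $\tau$ of $M^*$. Such a solution would be nonzero, so
$$R(W)\le\tfrac12R(0)+\tfrac12R(2W)<R(\hat M),$$
contradicting optimality.

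*Part (c).* Take $s=T$, and let $\hat M$ be any solution. If $\|\hat M-M^*\|_F>\tau$, the claim follows from $\sigma\le1$.

Otherwise, for each $W\in K$ we have $R\le R(\hat M)$ on the segment from $\hat M$ to $W$. The training error cannot decrease along this segment. With $D=L(\hat M-M^*)$, differentiation at $\hat M$ gives
$$\langle\varepsilon-D,L(W)\rangle\le\langle\varepsilon-D,L(M^*)+D\rangle.$$
Put $\varrho_0=\min\{\varrho,\sqrt m\}$. By Lemma 12 we can choose $W$ with $X_tW_t=\varrho_0\varepsilon_t/\|\varepsilon_t\|$ for all $t$. Then (10) yields
$$\tfrac12\varrho_0\sigma\sqrt m\,T-\varrho_0\sqrt T\,\|D\|_F\le2\sigma\sqrt{2\ell mT}+4\sqrt{mT}\,\|D\|_F.$$
By (3) and (9), $\varrho_0^2T\ge\min\{c_1d,m\}\ge128\ell$. Rearranging gives $\|D\|_F\ge\sigma\varrho_0\sqrt T/20$. Using (9) again,
$$\mathcal E(\hat M)\ge\frac{\|D\|_F^2}m\ge c\sigma^2\min\Big\{T,\frac{\kappa r(T+d)}m\Big\}.$$
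■

To verify the remark after Theorem 4, replace $s$ by $\min\{s,T/2\}$ in the proof of (a) and (b). When $\sigma=0$, the argument does not use the features of tasks $t>s$. We may therefore give the first $T/2$ tasks covariance $\Sigma$ and the others covariance $(\kappa+1)I-\Sigma$.

## 4. Conclusion

In the range (3), unknown anisotropy multiplies the effective rank by $\kappa$ for every task-symmetric convex regularizer. The column-constrained trace norm attains the resulting bounds up to constants. Removing the factor $\kappa$ requires leaving this class, for example through a rank constraint, a regularizer that depends on the features, or unequal treatment of the tasks.

Two questions remain open here. Our bound on the noise term includes in-sample prediction error, and we have not shown that it holds for Frobenius error alone. Our theorems also require $\ln T\lesssim m$, so they do not cover arbitrarily many tasks at a fixed sample size.

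## Appendix A. Proof of Proposition 5

Let $n=C_2d$ and $z=C_3\sqrt{\kappa m}\,e_1$, where $C_2$ and then $C_3$ are sufficiently large integer constants. The first $2n$ tasks will be used to estimate $\Sigma$. Put $H_t=X_t^\top X_t$ and
$$A_t^\circ=H_t(M_t^*-z),\qquad t\le2n.$$
For $A\in\mathbb R^{d\times2n}$, let $Q(A)\in\mathbb R^{d\times n}$ have columns $A_t-A_{t+n}$.

*Step 1: $Q(A^\circ)$ estimates the covariance.* Put $\theta=\|\Sigma^{1/2}z\|\sqrt{mn}$. We show that all $d$ singular values of $\Sigma^{-1/2}Q(A^\circ)$ lie in $[c\theta,C\theta]$ with high probability.

For a fixed unit vector $u$,
$$Z_t^\top Z_tu\ \overset{d}{=}\ \chi_t^2u+\chi_t(I-uu^\top)g_t,\tag{11}$$
where $\chi_t=\|Z_tu\|$ and $g_t$ is an independent standard Gaussian vector.

First take $u$ parallel to $\Sigma^{1/2}z$, and condition on $\chi_t\le2\sqrt m$ for all $t\le2n$. Then $|\chi_t^2-m|\le3\sqrt m\,|\chi_t-\sqrt m|$. The $n$ paired differences of the vectors (11), divided by $\sqrt m$, are therefore i.i.d., centered and sub-Gaussian with a universal constant. Their covariance lies between $cI$ and $CI$. For $C_2$ large, the matrix they form has all singular values between $c\sqrt n$ and $C\sqrt n$, with probability at least $1-2e^{-d}$ (Vershynin, 2018, Theorem 4.6.1). This handles the contribution of $z$.

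Next apply (11) in the direction of each nonzero $\Sigma^{1/2}M_t^*$, whose norm is at most $\sqrt\kappa$. Again restrict to $\chi_t\le2\sqrt m$. The first terms contribute a matrix of Frobenius norm at most $4m\sqrt{2\kappa n}$. The second terms are conditionally independent centered Gaussian columns with covariance at most $4\kappa mI$. They contribute spectral norm at most $C\sqrt{\kappa mn}$, except with probability $2e^{-d}$. The total contribution of $M^*$ is at most $Cm\sqrt{\kappa n}\le C\theta/C_3$, which proves the claim for $C_3$ large.

We also require $\|H_t\|_2\le9\kappa d$ for all $t$, and the event of Lemma 6 for the isotropic designs $Z_t$, with $q$ a large multiple of $r$. All these events hold together with probability at least $1-(3T+5)e^{-\ell}\ge1-\delta$.

*Step 2: the regularizer.* Split $M=(M^{\rm I},M^{\rm II})$ after column $2n$. For a parameter $\Lambda>0$, use the affine coordinate $A=\Lambda(M^{\rm I}-z\mathbf 1^\top)$. Put $a_0=9\kappa d(\|z\|+1)$ and
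$$\mathcal D=\{(A,M^{\rm II}):\max_t\|A_t\|\le a_0,\ \max_t\|M_t^{\rm II}\|\le1\}.$$

The function $\|Q(A)^\top M^{\rm II}\|_*$ is continuous and is convex in $M^{\rm II}$. Convolve it with a sufficiently narrow smooth probability kernel, and add a small positive multiple of $\|M^{\rm II}\|_F^2$. This gives a smooth function $\phi$ whose Hessian in $M^{\rm II}$ is uniformly positive definite, with
$$\big|\phi(A,M^{\rm II})-\|Q(A)^\top M^{\rm II}\|_*\big|\le1\quad\text{on }\mathcal D.$$

Define $R=\beta\|A\|_F^2+\phi$ on $\mathcal D$, and $R=+\infty$ elsewhere. All second derivatives of $\phi$ are bounded on $\mathcal D$. By the Schur complement criterion, $R$ is jointly convex for all sufficiently large $\beta$.

Set $\lambda=1/(mT\beta\Lambda)$. On $\mathcal D$, the objective (2) multiplied by $mT$ equals
$$\sum_{t\le2n}\big(\|y_t-X_tM_t\|^2+\Lambda\|M_t-z\|^2\big)+\sum_{t>2n}\|y_t-X_tM_t\|^2+\frac{\phi(A,M^{\rm II})}{\beta\Lambda}.$$

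*Step 3: the error.* The first sum is minimized at $\bar A_t=(I+H_t/\Lambda)^{-1}A_t^\circ$. This point is feasible, and $\|\bar A_t-A_t^\circ\|\le9\kappa da_0/\Lambda$.

Let $(\hat A,\hat M^{\rm II})$ be a solution, and let $\Delta=\hat M^{\rm II}-M^{*\rm II}$, padded with zero columns. Comparison with $(\bar A,M^{*\rm II})$ gives
$$\frac{\|\hat A-\bar A\|_F^2}\Lambda+\|L(\Delta)\|_F^2\le\frac{2\max_{\mathcal D}|\phi|}{\beta\Lambda}.$$
Neither $\phi$ nor $\mathcal D$ depends on $\Lambda$ or $\beta$. We can therefore fix $\Lambda\ge a_0$ and $\beta$, independently of the instance, so that $\|\hat A-A^\circ\|_F\le1$ and $\|L(\Delta)\|_F\le1$. With $Q=Q(\hat A)$, the singular values of $\Sigma^{-1/2}Q$ then remain of order $\theta$.

Comparison with $(\hat A,M^{*\rm II})$ gives $\|Q^\top\hat M^{\rm II}\|_*\le\|Q^\top M^{*\rm II}\|_*+2$. By (7),
$$\|Q^\top\Delta\|_*\le2\sqrt{2r}\,\|Q^\top\Delta\|_F+2.$$
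Writing $\tilde\Delta=\Sigma^{1/2}\Delta$, we obtain $\|\tilde\Delta\|_*\le C(\sqrt r\,\|\tilde\Delta\|_F+1)$. Also $\max_t\|\tilde\Delta_t\|\le2\sqrt\kappa$. Lemma 6(ii), applied to $\tilde\Delta$ and the isotropic designs $Z_t$, now gives
$$\|\Delta\|_F^2\le\|\tilde\Delta\|_F^2\le C\kappa rd/m.$$
The first $2n$ tasks contribute at most $2n(\|z\|+2)^2\le C\kappa md$ to the squared error. Adding the two contributions proves the proposition. ■
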